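# LOCAL SUPERLINEAR CONVERGENCE OF THE COMPOSITE NEWTON-RAPHSON GRADIENT METHOD AT REGULAR AND CERTAIN SINGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper arose from the question of how fast the composite gradient method of Hart and Motzkin [13] can be made to converge when nothing is changed except the scalar factor which multiplies each correction.

The problem is to solve $k$ real equations $f_j(x)=0$ in $n$ unknowns. With fixed positive weights $\eta_j$, and with $w_j=\|\nabla f_j\|$, the method is

$$x^{(m+1)}=x^{(m)}+\rho^{(m)}\Delta x^{(m)},\qquad \Delta x=-\sum_{j=1}^k\eta_j\frac{f_j(x)\nabla f_j(\xi)}{w_j^2(\xi)}, \tag{1.1}$$

where $\xi=\xi^{(m)}$ is $x^{(m)}$ or some other point near the solution. Suppose that the $f_j$ are continuously differentiable near a solution $\hat x$, that $w_j(\hat x)\ne0$, and that the Jacobian has rank $n$ at $\hat x$. Theorem 5.1 of [13] then gives local convergence at a geometric rate $\theta^m$, for some $\theta<1$. We shall strengthen this conclusion and weaken the hypothesis on the rank. Convergence will be said to have *order* $\alpha>1$ if the error is $O(\theta^{\alpha^m})$ for some $\theta<1$.

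After a preliminary formula in § 2, we describe in § 3 a rule for the factors. It uses only the preceding corrections and a lower bound for the positive eigenvalues of the linearized problem. In § 4 we prove that, under the hypotheses of [13] and with $\xi^{(m)}=x^{(m)}$, this rule converges locally and superlinearly. If the gradients are Lipschitz, it has order $2^{1/(2n)}$. A rule which also consults the Jacobian has order $2^{1/n}$, and we prove that no deterministic rule using values and gradients at the iterates can guarantee more.

Sections 5 and 6 treat smooth systems of rank less than $n$, still locally and with $w_j(\hat x)\neq0$. The rules there also use constants which describe the singularity.

* If $\|f(x)\|$ is at least a constant times the square of the distance to the solution set, and the rank is constant on that set, the convergence is geometric.
* At any isolated singular solution of an analytic system, with $\|f(x)\|^2\ge c\|x-\hat x\|^q$, the error is $O(m^{-1/(q-p)})$, or geometric if $q=p$. Here $p\ge4$ is an order of vanishing defined in § 5.
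* At an isolated solution of rank $n-1$ of an analytic system, of any multiplicity, the order exceeds 1.

Much has been written on the choice of the factor. For linear systems (1.1) is Cimmino's method, whose best constant factor is discussed in [13] and recently in [19]. Young [20] improved the geometric rate by Chebyshev factors, and it is classical that the reciprocals of the eigenvalues give termination. Barzilai and Borwein [1] proved superlinear convergence of a gradient method for quadratic functions of two variables; see [6] for the behavior of such methods in higher dimensions.

The method closest to § 3 is that of Fletcher [9], from whom we take the idea of estimating eigenvalues in one sweep and using their reciprocals in the next. Curtis and Guo [5] proved its geometric convergence on quadratic functions, under an assumption on the independence of the stored gradients. Lemma 3.1 below needs no such assumption and tolerates perturbations. We know of no earlier proof of superlinear convergence by scalar factors alone for nonlinear problems in arbitrary dimension. The orders obtained are those known for methods which also alter the direction, namely $2^{1/n}$ for restarted conjugate gradients [4] and $2^{1/(2n)}$ for Broyden's method [11].

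At singular solutions, the usual estimate for descent with bounded steps is $O(m^{-1/(q-2)})$; see [10]. The work closest to § 5 is that of Davis, Drusvyatskiy and Jiang [7]. They reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ gradient steps, for a smooth function with fourth-order growth whose Hessian has constant rank on the set of minimizers. From them we take the alternation of short and long steps and the use of a ravine. Under those hypotheses we obtain $O(\log(1/\epsilon))$ steps (Note 5.1). In the situation of § 6, Newton's method itself is in general only geometrically convergent; faster modifications which solve linear systems are surveyed in [12].

Our constants and neighborhoods depend on $n$, exact arithmetic is assumed, and the error need not decrease at every step. In particular there is no conflict with lower bounds which are uniform in the dimension, such as [8] and [14]. We leave open the exact best order for rules which see only the corrections, and the question whether a geometric rate is possible at every isolated solution of an analytic system.

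**2. A fundamental formula for the correction.** Throughout, $\hat x$ is a solution near which the $f_j$ are continuously differentiable, and $w_j(\hat x)\ne0$ for all $j$. Vectors are columns, and a prime on a vector denotes its transpose. Let $\omega=\sum\eta_j$ and

$$M(x)=\sum_{j=1}^k\eta_j\frac{\nabla f_j(x)\nabla f_j(x)'}{w_j^2(x)},\qquad M=M(\hat x),\qquad g(x)=\sum_{j=1}^k\eta_j\frac{f_j^2(x)}{w_j^2(x)}. \tag{2.1}$$

The matrix $M(x)$ is positive semidefinite, has trace $\omega$, and has the same rank as the Jacobian. Near $\hat x$, the function $g$ lies between two positive multiples of $\|f\|^2$.

Fix $a>0$ such that $2a$ is less than the least positive eigenvalue of $M$. The letters $C$ and $c$ denote positive constants, not always the same. They may depend on the system, the weights and $a$, but not on the small radii which occur below.

Let $\beta(t)$ be the maximum of $\|\nabla f_j(x)-\nabla f_j(\hat x)\|$ over all $j$ and all $x$ with $\|x-\hat x\|\le t$. Then $\beta(t)\to0$ as $t\to 0$. Suppose that $x$ and $\xi$ are within a small distance $t$ of $\hat x$. By the mean value theorem,

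$$f_j(x)=\nabla f_j(\hat x)'(x-\hat x)+O(\beta(t)\|x-\hat x\|).$$

Also, $\nabla f_j(\xi)/w_j^2(\xi)$ differs from its value at $\hat x$ by $O(\beta(t))$. Hence, as in [13, § 5],

$$\Delta x=-M(x-\hat x)+O(\beta(t)\|x-\hat x\|). \tag{2.2}$$

If the $f_j$ are of class $C^\infty$ and $\xi=x$, differentiation of $g$ gives

$$\Delta x=-\tfrac12\nabla g(x)+O(g(x)). \tag{2.3}$$

In this case, at any solution $y$ near $\hat x$, the Hessian of $g$ is $2M(y)$ and the derivative of $x\mapsto\Delta x$ is $-M(y)$.

**3. Description of the double sweep.** A *double sweep* from a point $x_0$ consists of $2n$ steps

$$x_{i+1}=x_i+\rho_id_i,\qquad d_i=\Delta x_i\qquad(i=0,\dots,2n-1).$$

The first $n$ factors are $1/\omega$. When $d_0,\dots,d_n$ are known, choose any symmetric matrix $N$ which minimizes

$$\sum_{i=0}^{n-1}\|d_{i+1}-(I-N/\omega)d_i\|^2\quad\text{subject to}\quad \operatorname{tr}N^2\le\omega^2. \tag{3.1}$$

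This is a linear least squares problem on a ball. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $N$, in any order, the remaining factors are

$$\rho_{n+i-1}=1/\max(\mu_i,a)\qquad(i=1,\dots,n). \tag{3.2}$$

All the factors lie in $[1/\omega,1/a]$.

The vectors $d_i$ may be nearly dependent, so $N$ need not be close to $M$. The following lemma shows that this does no harm.

**LEMMA 3.1.** *Let $A$ be a symmetric positive semidefinite matrix of trace at most $\omega$, whose positive eigenvalues are at least $2a$. Let $\Pi$ be the orthogonal projection onto its null space. Suppose that the vectors $d_0,\dots,d_{2n}$ satisfy*

$$\|d_{i+1}-(I-\rho_iA)d_i\|\le\nu\qquad(i=0,\dots,2n-1), \tag{3.3}$$

*where the $\rho_i$ are obtained from them as above. Then*

$$\|d_{2n}-\Pi d_0\|\le C\nu, \tag{3.4}$$

*where $C$ depends only on $n$ and $\omega/a$.*

*Proof.* 1. By a change of scale, assume that $\omega=1$. The matrix $A$ is admissible in (3.1), so $\|d_{i+1}-(I-N)d_i\|\le\sqrt n\,\nu$ for $i<n$. Since $\|I-A\|\le1$ and $\|I-N\|\le2$, both $(I-A)^id_0$ and $(I-N)^id_0$ are within $C\nu$ of $d_i$ for $0\le i\le n$. Expansion in powers of $1-\lambda$ now gives

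$$\|F(A)d_0-F(N)d_0\|\le C\nu \tag{3.5}$$

for every polynomial $F(\lambda)$ of degree at most $n$ whose coefficients are bounded in terms of $n$ and $a$.

2. Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $A$, with multiplicity, and put

$$\chi(\lambda)=\prod_{i=1}^r(1-\lambda/\lambda_i),\qquad \psi(\lambda)=\prod_{i=n}^{2n-1}(1-\rho_i\lambda).$$

Then $\chi(A)=\Pi$. If $r<n$, apply (3.5) to $\lambda\chi(\lambda)$, which vanishes at $A$. If $r=n$, apply it to $\chi$, which then vanishes at $A$, and multiply by $N$. In either case

$$\|N\chi(N)d_0\|\le C\nu. \tag{3.6}$$

3. Every eigenvalue $\mu$ of $N$ satisfies

$$|\psi(\mu)-\chi(\mu)|\le C|\mu\chi(\mu)|. \tag{3.7}$$

Indeed, if $\mu\ge a$, then $\psi(\mu)=0$ and (3.7) holds with $C=1/a$. If $-1\le\mu<a$, then $\chi(\mu)\ge2^{-n}$, while $|\psi(\mu)-\chi(\mu)|\le C|\mu|$ because $\psi(0)=\chi(0)$.

Since $N$ is symmetric, (3.6) and (3.7) give $\|(\psi-\chi)(N)d_0\|\le C\nu$. Applying (3.5) to $\psi-\chi$, we obtain $\psi(A)d_0=\Pi d_0+O(\nu)$. Finally, by (3.3),

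$$d_{2n}=(I-A)^n\psi(A)d_0+O(\nu)=\Pi d_0+O(\nu),$$

which proves the lemma.

**NOTE 3.1.** For a linear system, consistent or not, $M$ is constant, (3.3) holds with $A=M$ and $\nu=0$, and every correction lies in the range of $M$. Hence $d_{2n}=0$. One double sweep therefore ends at the weighted least squares solution nearest to $x_0$, which is the limit in Theorem 4.1 of [13].

**4. The regular case.** In this section the Jacobian has rank $n$ at $\hat x$.

**THEOREM 4.1.** *Let the process (1.1) consist of successive double sweeps.*

(a) *For every $\theta$ with $0<\theta<1$ there is a $\delta>0$ such that, if $x^{(0)}$ and all $\xi^{(m)}$ are within $\delta$ of $\hat x$, then*

$$\|x^{(m)}-\hat x\|\le C\theta^{m-2n}\|x^{(0)}-\hat x\|.$$

(b) *Let each $\xi^{(m)}$ be either $x^{(m)}$ or the first point of the current double sweep. If $x^{(0)}$ is sufficiently near $\hat x$, then $\|x^{(m)}-\hat x\|^{1/m}\to0$.*

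(c) *If in* (b) *the gradients are Lipschitz, then, whenever $m$ is a multiple of $2n$,*

$$\|x^{(m+2n)}-\hat x\|\le C\|x^{(m)}-\hat x\|^2,$$

*and the convergence has order $2^{1/(2n)}$.*

*Proof.* 1. Consider one double sweep which starts near $\hat x$, and let $e_i=x_i-\hat x$. The factors are bounded, so (2.2) gives

$$\|e_i\|\le C\|e_0\|\qquad(i\le2n). \tag{4.1}$$

Let $t$ be the greatest distance from $\hat x$ of the points $x_i$ and $\xi$ used in the sweep. The vector $d_{2n}$ does not affect the factors, so for this argument we may define it as $-Me_{2n}$. Since $e_{i+1}-e_i=\rho_id_i$,

$$d_{i+1}-(I-\rho_iM)d_i=(d_{i+1}+Me_{i+1})-(d_i+Me_i).$$

By (2.2) and (4.1), condition (3.3) holds with $A=M$ and $\nu=C\beta(t)\|e_0\|$. Here $M$ is nonsingular and $\Pi=0$. Lemma 3.1 therefore gives

$$\|e_{2n}\|\le C\beta(t)\|e_0\|. \tag{4.2}$$

2. In (a) we have $t\le C\delta$. Choose $\delta$ so that the coefficient in (4.2) is at most $\theta^{2n}$. Induction on the sweeps, together with (4.1), proves (a).

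In (b) we have $t\le C\|e_0\|$. The coefficient in (4.2) is thus at most $\frac12$ from the outset and tends to zero from sweep to sweep, which proves (b).

In (c) we have $\beta(t)\le Ct$, so $C\|e_{2n}\|\le(C\|e_0\|)^2$ for a fixed $C$. Iteration of this inequality, together with (4.1), gives the stated order.

**NOTE 4.1.** In case (c) the bound $a$ need not be known. Each constant in the proofs of Lemma 3.1, (4.1) and (4.2) is $O(a^{-s})$ as $a\to0$, with $s$ depending only on $n$. Use $a=1/\log(1/\|d_0\|)$ in each sweep. Then $L=\log(1/\|e_0\|)$, if large, is replaced after the sweep by at least $2L-O(\log L)$. The order is still $2^{1/(2n)}$.

If the matrix $M(x)$ may be formed, the first half of the sweep is unnecessary.

**COROLLARY 4.1.** *Let $\xi^{(m)}=x^{(m)}$, and let the process consist of groups of $n$ steps, whose factors are the reciprocals of the eigenvalues of $M(x)$ at the first point of the group. If the gradients are Lipschitz, the process converges locally with order $2^{1/n}$.*

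*Proof.* The ordered eigenvalues of $M(x_0)$ and $M$ differ by $O(\|e_0\|)$. Hence the product of the $n$ matrices $I-\rho_iM$ has norm $O(\|e_0\|)$. By (2.2), $\|e_i\|\le C\|e_0\|$ within the group and $\|e_n\|\le C\|e_0\|^2$.

This order cannot be improved. The proof combines a resisting construction of the kind used for one equation in [3] with the observation that one factor can serve only one coordinate.

**THEOREM 4.2.** *Let $k=n$, $\eta_j=2^j$ and $\xi^{(m)}=x^{(m)}$. Let any deterministic rule be given which finds a real $\rho^{(m)}$ from $x^{(0)},\dots,x^{(m)}$ and the values and gradients of the $f_j$ at these points. For every $\delta>0$ there are a system $f_j(x)=\varphi_j(x_j)$, with $|\varphi_j'-1|\le\frac1{20}$ and with $\varphi_j'$ Lipschitz with constant $\frac1{20}$, and a point $x^{(0)}$ within $\delta$ of its solution, such that*

$$\|x^{(m)}-\hat x\|\ge\exp\big(-K(m+1)2^{m/n}\big)\qquad(m\ge0) \tag{4.3}$$

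*for some constant $K$. Hence the convergence has no order greater than $2^{1/n}$.*

*Proof.* In this proof the subscript $j$ denotes a coordinate.

1. Fix a smooth function $b$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Let $B\ge1$ bound $|b'|$ and $|b''|$, and put $\gamma=1/(40B)$.

We construct each $\varphi=\varphi_j$ as the process runs. At every stage, $\sigma$ denotes the zero of the current $\varphi$, and $R>0$ the least distance from $\sigma$ to the $j$th coordinates of the iterates so far. We maintain

$$\varphi(t)=t-\sigma\quad\text{for }|t-\sigma|\le R. \tag{4.4}$$

Initially $\varphi(t)=t$, and $x_j^{(0)}=R\le\frac12$ is as small as we please.

Let $t^*$ be the $j$th coordinate of a new iterate. If $|t^*-\sigma|\ge\gamma R^2$, keep $\varphi$. Otherwise, before evaluating at $t^*$, subtract from $\varphi$ the function

$$2\gamma R^2\,b\big((t-\sigma)/R\big).$$

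This changes no value or derivative at an earlier iterate. The zero moves by $2\gamma R^2$, and the new $R$ lies between $\gamma R^2$ and $3\gamma R^2\le R/10$. Since $5\gamma R^2\le R/2$, (4.4) persists.

The alteration is made where $\varphi$ was linear, so the bounds $|\varphi'-1|\le\frac1{20}$ and $|\varphi''|\le\frac1{20}$ also persist. The alterations and their first derivatives have summable maxima. They therefore define a limit function with the required properties, for which the rule produces the same iterates.

2. Let $R_m$ be the value of $R$ after $x^{(m)}$ has been treated. In both cases $R_{m+1}\ge\gamma R_m^2$. All later movements of the zero total at most $R_m/2$. Thus the number

$$D_{j,m}=\min_{i\le m}|x_j^{(i)}-\hat x_j|$$

lies between $R_m/2$ and $3R_m/2$, and

$$D_{j,m+1}\ge\gamma D_{j,m}^2/5. \tag{4.5}$$

3. By (1.1) and the mean value theorem,

$$x_j^{(m+1)}-\hat x_j=(1-\rho^{(m)}2^js_j)(x_j^{(m)}-\hat x_j),\qquad \tfrac{19}{21}\le s_j\le\tfrac{21}{19}.$$

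Call $j$ *favored* at this step if $|1-\rho^{(m)}2^js_j|<\frac15$. Since $2(19/21)^2>3/2$, at most one index is favored. Every other index satisfies $D_{j,m+1}\ge D_{j,m}/5$.

In the first $m$ steps some $j$ is favored at most $m/n$ times. For this $j$, the positive number $\log(1/D_{j,i})$ increases by at most $\log5$ at an unfavored step. By (4.5), at a favored step it is at most doubled and increased by $\log(5/\gamma)$. Hence

$$\log(1/D_{j,m})\le2^{m/n}\big(\log(1/D_{j,0})+m\log(5/\gamma)\big),$$

which proves (4.3).

**5. Solution of a singular system.** From now on the $f_j$ are of class $C^\infty$, $\xi^{(m)}=x^{(m)}$, and the rank at $\hat x$ is less than $n$. Let $S$ be the set of solutions near $\hat x$. Let $V$ and $Z$ be the range and the null space of $M$.

By the implicit function theorem, for small $z\in Z$ the function $v\mapsto g(\hat x+z+v)$ has a unique critical point $v(z)$ near 0 in $V$. This point is a nondegenerate minimum. The function $v(z)$ is smooth and vanishes at 0 together with its first derivative. Its graph is the ravine. Introduce coordinates $z\in Z$, $u\in V$ and a reduced function $h$ by

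$$x=\hat x+z+v(z)+u,\qquad h(z)=g(\hat x+z+v(z)).$$

Then

$$h(z)+c\|u\|^2\le g(x)\le h(z)+C\|u\|^2. \tag{5.1}$$

Thus $S$ is given by $u=0$, $h(z)=0$. Let $D(z)$ be the distance from $z$ to the zero set of $h$.

At a point $y$ of $S$ with coordinates $(z,0)$, the Hessian of $g$ in these coordinates is block diagonal. Therefore

$$\operatorname{rank}M(y)=\operatorname{rank}M+\operatorname{rank}\nabla^2h(z). \tag{5.2}$$

In particular $\nabla^2h(0)=0$. Since $h\ge0$, it vanishes at 0 to order at least 4.

Our hypothesis is that, for an integer $p\ge4$ and a number $q\ge p$,

$$h(z)\le C\,D(z)^p,\qquad h(z)^{1-1/q}\le C\|\nabla h(z)\|\qquad(z\text{ near }0). \tag{5.3}$$

It is verified in several cases in Corollary 5.1, and is assumed in the next two lemmas.

**LEMMA 5.1.** *For $z$ near $0$,*

$$\|\nabla h\|\le CD^{p-1},\qquad\|\nabla^2h\|\le CD^{p-2},\qquad D\le Ch^{1/q},\qquad\|\nabla h\|^2\le Ch. \tag{5.4}$$

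*For $y\in S$ near $\hat x$, the positive eigenvalues of $M(y)$ are at least $2a$. If $\|x-\hat x\|\le\delta$, with $\delta$ small, and $\varepsilon=\delta^{p/q}$, then*

$$\Delta x=-Mu-\tfrac12\nabla h(z)+O\big(\varepsilon(\|u\|+\|\nabla h(z)\|)\big). \tag{5.5}$$

*In particular, $\|\Delta x\|$ lies between two positive multiples of $\|u\|+\|\nabla h(z)\|$, and vanishes only on $S$.*

*Proof.* 1. By (5.3), the derivatives of $h$ of order less than $p$ vanish at the zeros of $h$. Taylor's formula at a nearest zero gives the first two inequalities in (5.4). By (5.2) the rank of $M(y)$ is constant on $S$, and the assertion on its eigenvalues follows by continuity.

For the third inequality we use the argument of Łojasiewicz [15]. Along the curve of steepest descent of $h$, (5.3) shows that $h^{1/q}$ decreases by at least $c$ per unit of length as long as $h>0$. Hence the curve from $z$ has length at most $Ch(z)^{1/q}$, remains near 0, and tends to a zero of $h$.

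For the fourth, let $L$ bound the Hessian of $h$. Then $0\le h(z-\nabla h/L)\le h-\|\nabla h\|^2/(2L)$.

2. Where $u=0$, the gradient of $g$ is orthogonal to $V$ and hence equals $\nabla h(z)$. Since $\nabla^2g=2M+O(\delta)$,

$$\tfrac12\nabla g(x)=\tfrac12\nabla h(z)+Mu+O(\delta\|u\|).$$

By (5.3), $h^{1/q}\le C\varepsilon$ and $h\le C\varepsilon\|\nabla h\|$. Now (2.3) and (5.1) give (5.5). The last assertion follows from (5.3) and the facts that $Mu$ is orthogonal to $\nabla h$ and $\|Mu\|\ge2a\|u\|$.

Call a double sweep from $x$ to $x^*$ *slow* if $\|\Delta x^*\|\ge\frac12\|\Delta x\|$. The process is stopped if a correction vanishes, since a solution has then been reached.

**LEMMA 5.2.** *Let $y\in S$ be near $\hat x$, let $\Pi_y$ be the orthogonal projection onto the null space of $M(y)$, and let $\|x-y\|\le t$ with $t$ small.*

(a) *The double sweep from $x$ has length at most $C\|\Delta x\|$, and its last point $x^*$ satisfies*

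$$\|\Delta x^*-\Pi_y\Delta x\|\le Ct\|\Delta x\|.$$

(b) *If none of $J\ge1$ successive double sweeps from $x$ is slow, the correction after them has norm at most $(Ct)^{J-1}\|\Delta x\|$.*

(c) *If the double sweep from $x$ is slow and lies within a small distance $\delta$ of $\hat x$, the coordinates of $x^*$ satisfy*

$$\|u\|\le C\varepsilon\|\nabla h(z)\|. \tag{5.6}$$

*Proof.* 1. The mapping $x\mapsto\Delta x$ is Lipschitz and the factors are bounded. Hence $\|d_i\|\le C\|\Delta x\|\le Ct$ throughout the sweep, which gives the bound on its length. Along the sweep the derivative of this mapping is $-M(y)+O(t)$. Thus (3.3) holds with $A=M(y)$ and $\nu=Ct\|\Delta x\|$, and Lemma 3.1 proves (a).

2. Let $r_i$ be the correction after $i$ sweeps. The norms of the $r_i$ are successively halved, so by (a) all the sweeps lie within $Ct$ of $y$.

If $\|\Pi_yr_i\|\ge\|r_i\|/\sqrt2$ for some $i<J$, then (a) shows that the next sweep is slow. This is excluded. Hence, for $1\le i<J$,

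$$\|r_i\|\le\sqrt2\,\|(I-\Pi_y)r_i\|\le Ct\|r_{i-1}\|.$$

Since also $\|r_J\|\le\|r_{J-1}\|$, (b) follows.

3. Apply (a) with $y=\hat x$. If the sweep is slow, the component of $\Delta x^*$ in $V$ has norm at most $C\delta\|\Delta x^*\|$. By (5.5), $\|Mu\|\le C\varepsilon(\|u\|+\|\nabla h\|)$, which gives (5.6).

The process for a singular system consists of successive double sweeps, with *one additional step of (1.1) inserted after each slow sweep*. We call this a *long step*.

**THEOREM 5.1.** *Assume (5.3), and let the factor of a long step from $x$ be*

$$\rho=\tau\,g(x)^{-(p-2)/q}. \tag{5.7}$$

*For each sufficiently small $\tau>0$, and $x^{(0)}$ sufficiently near $\hat x$, the sequence $x^{(m)}$ converges to a solution $\tilde x$. If $q=p$, then $\|x^{(m)}-\tilde x\|=O(\theta^m)$ for some $\theta<1$. If $q>p$, then*

$$\|x^{(m)}-\tilde x\|=O(m^{-1/(q-p)}).$$

*Proof.* We work within a distance $\delta$ of $\hat x$, and verify in part 4 that the iterates remain there. The number $\tau$ is chosen first. The symbol $o(1)$ denotes a quantity which then tends to zero uniformly with $\delta$.

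1. By Lemma 5.2(a), any succession of double sweeps from a point $x$, none slow except possibly the last, has total length at most $C\|\Delta x\|$. If no sweep is ever slow, the corrections decrease geometrically, and the sequence converges geometrically to a solution. We may therefore suppose that a long step occurs.

2. Let a long step lead from $x$, with coordinates $(z,u)$, to $x^+$. Put

$$G=\|\nabla h(z)\|,\qquad R=h(z)^{1/q},\qquad \ell=\rho G.$$

By (5.6), $G>0$, and hence $R>0$. By (5.1), (5.4) and (5.6), $h\le g\le(1+C\varepsilon^2)h$. Consequently

$$\tfrac12\tau R^{2-p}\le\rho\le\tau R^{2-p},\qquad cR^{q-1}\le G\le CR^{p-1}. \tag{5.8}$$

Thus $\ell\le C\tau R\le R$ if $\tau$ is small. By (5.4), on the ball of radius $\ell$ about $z$ we then have

$$\|\nabla h-\nabla h(z)\|\le CR^{p-2}\ell\le C\tau G\le G/10, \tag{5.9}$$

again if $\tau$ is small. Fix such a $\tau$, on which constants may now depend. Since $R=o(1)$, we have $G=\ell/\rho=o(\ell)$.

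By (5.5) and (5.6),

$$x^+-x=-\tfrac12\rho\nabla h(z)+o(\ell).$$

The main term lies in $Z$, and the derivative of $v(z)$ is $O(\delta)$. Hence the $u$-coordinate of $x^+$ is $o(\ell)$. Lemma 5.1 and (5.9) give $\|\Delta x^+\|=o(\ell)$.

3. By part 1, the sweeps from $x^+$ up to the next long step have total length $o(\ell)$. All their points therefore have $z$-coordinate

$$z-\tfrac12\rho\nabla h(z)+o(\ell). \tag{5.10}$$

By (5.9) and Lemma 5.1, all their corrections have norm at least $cG$.

On the other hand, by (5.4) the point $x^+$ is within $CR$ of a solution. If none of the first $p$ sweeps were slow, Lemma 5.2(b) and (5.8) would give a correction of norm at most $CR^{p-1}\ell\le CRG=o(G)$. This is impossible. Hence the next long step occurs after at most $p$ double sweeps.

Let $R_+$ be the value of $R$ at that step. By (5.9) and (5.10),

$$R_+^q\le R^q-\big(\tfrac12-\tfrac1{10}-o(1)\big)\ell G\le R^q-\tfrac14\ell G.$$

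Now $\ell G=\rho G^2\ge cR^{2q-p}$ and $R^q-R_+^q\le qR^{q-1}(R-R_+)$. With (5.8), this gives

$$R_+\le R(1-cR^{q-p}),\qquad \ell\le C(R-R_+). \tag{5.11}$$

4. The path from one long step to the next has length at most $\ell$. By (5.11), the entire path from a long step onward has length at most $CR$.

If $\|x^{(0)}-\hat x\|\le\delta_0$, part 1 shows that the first long step starts within $C\delta_0$ of $\hat x$, where $R\le C\delta_0^{p/q}$. For $\delta_0$ small enough, induction therefore shows that every long step starts within $\delta/2$ of $\hat x$, and that the path to the next one stays within $\delta$. This justifies the estimates above, and shows that the sequence converges to a point $\tilde x$.

Let $R_i$ be the value of $R$ at the $i$th long step. If $q=p$, then (5.11) gives geometric decrease of $R_i$. If $q>p$, it gives $R_{i+1}^{p-q}\ge R_i^{p-q}+c$, so that $R_i=O(i^{-1/(q-p)})$. In both cases $g(\tilde x)=0$. All points from the $i$th long step onward are within $CR_i$ of $\tilde x$, and successive long steps are at most $2np+1$ steps apart. This proves the theorem.

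**COROLLARY 5.1.** (a) *If $cD^p\le h\le CD^p$ near $0$, for an integer $p\ge4$, then Theorem 5.1 applies with $q=p$ and the convergence is geometric.*

(b) *This is the case, with $p=4$, if the rank of $M(y)$ is constant on $S$ and $g(x)\ge c\operatorname{dist}(x,S)^4$ near $\hat x$.*

(c) *If the $f_j$ are analytic and $\hat x$ is an isolated solution, then $g(x)\ge c\|x-\hat x\|^q$ near $\hat x$ for some $q$. Theorem 5.1 applies with any such $q$, and with $p\ge 4$ the order of vanishing of $h$ at $0$.*

*Proof.* 1. In (a), let $z_0$ be a zero of $h$ nearest to $z$. The Taylor expansion of $h$ at $z_0$ has no terms of degree less than $p$. By Euler's identity,

$$\nabla h(z)'(z-z_0)=p\,h(z)+O(D^{p+1})\ge cD^p.$$

Thus $\|\nabla h\|\ge cD^{p-1}\ge ch^{1-1/p}$.

2. In (b), (5.2) shows that $\nabla^2h$ vanishes at the zeros of $h$. Since $h\ge0$, the third derivatives vanish there also, and $h\le CD^4$. Orthogonal projection onto $Z$ does not increase distances, so the hypothesis on $g$ gives $h\ge cD^4$.

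3. In (c), the existence of $q$ is the inequality of Łojasiewicz [15] for an analytic function with an isolated zero. It follows that $h(z)\ge c\|z\|^q$, and so $4\le p\le q$.

The function $h$ is analytic. By the inequality of Bochnak and Łojasiewicz [2], an analytic function with $h(0)=0$ satisfies $\|z\|\,\|\nabla h(z)\|\ge\frac12|h(z)|$ near 0. Therefore $\|\nabla h\|\ge ch^{1-1/q}$. Since $D(z)=\|z\|$, (5.3) holds.

**NOTE 5.1.** This section and the next use only the following facts: $g\ge0$ is smooth and has zero set $S$; the correction is smooth and satisfies (2.3); and $M(y)=\frac12\nabla^2g(y)$ has trace at most $\omega$ on $S$, where $\omega>2a$. The results therefore hold also for ordinary gradient descent, $\Delta x=-\frac12\nabla g(x)$, on a smooth function with minimum value 0. Corollary 5.1(b) then replaces the bound $O(\log^2(1/\epsilon))$ of [7] by $O(\log(1/\epsilon))$, with a constant and a neighborhood which depend on $n$.

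**6. Solutions of rank $n-1$.** Now let $Z$ be spanned by a unit vector $e$, and identify $Z$ with the real line. Assume that $h$ vanishes to finite order at 0, so that

$$h(z)=bz^p+O(|z|^{p+1}),\qquad b>0. \tag{6.1}$$

This is always so at an isolated solution of rank $n-1$ of an analytic system. Condition (5.3) holds with $q=p$, and hence $\varepsilon=\delta$ in Lemmas 5.1 and 5.2.

We change only the factor of the long step. The new factor is the extrapolation of Polyak [17] and Pierra [16], multiplied by $p/2$ as in Schröder's rule [18] for a multiple root.

**THEOREM 6.1.** *Let the $f_j$ be of class $C^\infty$, let the rank at $\hat x$ be $n-1$, and assume (6.1). In the process of § 5, let the factor of a long step be*

$$\rho=\frac{p\,g(x)}{2\|\Delta x\|^2}. \tag{6.2}$$

*If $x^{(0)}$ is sufficiently near $\hat x$, then $x^{(m)}\to\hat x$ with order $2^{1/L}$, where $L=4n(p-1)+1$.*

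*Proof.* 1. Suppose that a double sweep begins at a small distance $t$ from $\hat x$. Follow the process until a long step has been made or $2p-2$ sweeps have passed with none slow, whichever happens first. This takes at most $L$ steps. By Lemma 5.2(a), all points of these sweeps are within $Ct$ of $\hat x$. We show that the final point is within $Ct^2$.

2. Suppose that no sweep is slow. By Lemma 5.2(b), with $y=\hat x$, the final correction has norm at most $Ct^{2p-2}$. By Lemma 5.1 and (6.1),

$$\|\Delta x\|\ge c(\|u\|+|z|^{p-1})\ge c\|x-\hat x\|^{p-1}.$$

Hence the final distance is at most $Ct^2$.

3. Suppose that a long step is made from $x$. Apply Lemmas 5.1 and 5.2(c) with $\delta=Ct$. They show that $z\ne0$ and

$$\Delta x=-\tfrac12h'(z)\big(e+O(t)\big),\qquad g(x)=h(z)\big(1+O(t^2)\big),\qquad x-\hat x=ze+O(t^2).$$

By (6.1), $p\,h(z)/h'(z)=z+O(z^2)$. Therefore

$$\rho\,\Delta x=-\frac{p\,h(z)}{h'(z)}\big(e+O(t)\big)=-ze+O(t^2),$$

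and the long step ends within $Ct^2$ of $\hat x$.

4. The process thus falls into groups of at most $L$ steps. Each group replaces the error $t$ by at most $Ct^2$, and keeps it below $Ct$ meanwhile. The stated order follows as in Theorem 4.1(c).
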